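# The Maximum Attract-Repel Heterophily of Unweighted Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The attract-repel (AR) decomposition writes the edges of a network as $AA'-RR'$ with $\|A\|_F^2+\|R\|_F^2$ as small as possible. The share of this total that belongs to $R$ has been proposed as a measure of latent heterophily. We ask how large it can be. Complete bipartite networks with at least three nodes, the standard example of heterophily, only reach $1/2$. We show that among unweighted networks with $n$ nodes and no isolated edge the maximum is $1-(2^{-1/4}+o(1))n^{-3/4}$, and that incidence graphs of projective planes attain this asymptotic value. In the same class we find the asymptotic maximum under a degree bound. For regular networks we give a bound attained exactly by disjoint unions of these graphs. Finally, two connected networks that differ only in the links of one node can have unique decompositions whose shares tend to $0$ and to $1$.

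## 1 Introduction

Whether links form between similar or dissimilar individuals is a basic question about a network. It is usually answered with node labels (Mironov and Prokhorenkova, 2024). Peysakhovich and Bottou (2021) propose an answer that needs none. They give each node an attract vector $a_v$ and a repel vector $r_v$, require $a_v\cdot a_w-r_v\cdot r_w$ to equal the edge weight for all $v\ne w$, and take the vectors of least total squared length. The share $h$ of that total carried by the repel vectors is read as heterophily.

To interpret such a score one needs to know its range. The bottom is easy, since cliques have $h=0$. The natural candidate for the top is the complete bipartite network, but it has $h=1/2$. So which networks are the most heterophilic, and how little attraction can they get by with?

We answer this for unweighted networks with no isolated edge, and we show that both restrictions are needed. All results concern the exact decomposition, before any truncation of its rank.

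First, on $n$ nodes the smallest possible attract share $1-h$ is $(2^{-1/4}+o(1))n^{-3/4}$. Second, when degrees are at most $\Delta$ it is $(1/2+o(1))\Delta^{-3/2}$, and for $d$-regular networks it is at least $1/(2d(1+\sqrt{d-1}))$. Projective planes give the matching examples. Third, the score can be extremely fragile. The incidence graph of a large plane has optimal decompositions with almost every score in $[0,1]$. For suitable planes, one additional node makes the decomposition unique and can send the score to either end.

## 2 Related Work

Latent space models with both signs go back at least to Hoff (2007). Peysakhovich and Bottou (2021) select one such model by choosing the self-edges to minimize the nuclear norm. A later version of their paper (Peysakhovich et al., 2023) names $h$ the *R-fraction* and computes it for low rank representations of real networks. We know of no earlier bounds on it. The attract-only problem is minimum trace factor analysis (Saunderson et al., 2012), whose solution is always unique (Della Riccia and Shapiro, 1982).

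The nuclear norm of an adjacency matrix is known as the energy of the graph. Van Dam et al. (2014) show that incidence graphs of projective planes maximize energy per node among regular graphs of their degree, and we use their theorem in the regular case. Our bound on the length of a node's vectors adapts one of Arizmendi et al. (2018). Akbari et al. (2023) show that loops do not lower the energy of a bipartite graph, which is close to the first claim of our Proposition 2.

If all self-edges are forced to be equal, their optimal value is minus a median eigenvalue. Mohar and Tayfeh-Rezaie (2015) show that planes have extremal median eigenvalues among bipartite graphs of bounded degree. Recently Acharya et al. (2026) proved the upper bound $\sqrt{\Delta-1}$ for all graphs of maximum degree $\Delta\ge3$, using the first four spectral moments. This is the closest work to ours, and our argument for regular networks is of the same kind.

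Our question differs in two ways. We need a lower bound on the positive part that survives the shift, and every node chooses its own shift. We handle irregular networks with test vectors built around an edge, an idea from Nilli (1991), weighted so that differences in degree cancel.

## 3 The R-Fraction of Symmetric Networks

Let $M\neq0$ be the symmetric matrix of edge weights of a network with $n$ nodes, with zero diagonal. For an unweighted network we write $m$ for the number of edges, $d_v$ for the degree of $v$, and $\zeta_v=\sqrt{d_v}$. Primes denote transposes, $\|\cdot\|$ is the Euclidean or operator norm, and $e_v$ is a standard basis vector.

**Definition 1.** An *AR decomposition* of $M$ is a solution of
$$\min_{D,A,R}\ \|A\|_F^2+\|R\|_F^2\quad\text{s.t.}\quad M=D+AA'-RR',\quad D\text{ diagonal}.$$
We write $\alpha=\|A\|_F^2$, $\rho=\|R\|_F^2$ and $S=\alpha+\rho$. The *R-fraction* is $h=\rho/S$.

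We square the norms, as the algorithm and proofs of Peysakhovich and Bottou (2021) do.

A *completion* is a symmetric matrix $\hat M$ that agrees with $M$ off the diagonal. It is *optimal* if it minimizes the nuclear norm $\|\hat M\|_*$. The AR decompositions are exactly those in which $AA'$ and $RR'$ are the positive and negative parts of an optimal completion. In particular $S=\|\hat M\|_*$ and $\alpha-\rho=\operatorname{tr}\hat M$. We call the decomposition *unique* if the optimal completion is.

A *certificate* for $\hat M$ is a symmetric matrix $Y$ with zero diagonal and $\|Y\|\le1$ that acts as $+1$ on the positive eigenspaces of $\hat M$ and as $-1$ on the negative ones. Convex duality gives the following tools.

**Proposition 1.**

1. *A completion is optimal if and only if it has a certificate.*
2. *If a certificate has $\|Ye_v\|<1$ for all but at most one node, the AR decomposition is unique.*
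3. *If the network is unweighted, every AR decomposition has $\|a_v\|^2+\|r_v\|^2\le\zeta_v$ for all $v$, where $a_v,r_v$ are the rows of $A,R$.*

All proofs are in the Appendix. Part 3 gives $\hat M_{vv}\ge-\zeta_v$. So, with $H=M-\operatorname{diag}(\zeta)$, every AR decomposition of an unweighted network satisfies
$$AA'\succeq\hat M\succeq H\qquad\text{and}\qquad S\le\sum_v\zeta_v\le\sqrt{2mn}.\tag{1}$$

## 4 Motivating Examples

For a clique on $n\ge3$ nodes, $Y=M/(n-1)$ certifies the all-ones completion, so $h=0$. For a complete bipartite network on $n\ge3$ nodes, $Y=M/\|M\|$ certifies $M$ itself, so $h=1/2$. Both decompositions are unique by Proposition 1.

Now consider the incidence graph of a projective plane of order $q$. Its $N=2(q^2+q+1)$ nodes are the points and lines, and each point is linked to the $q+1$ lines through it. Its eigenvalues are $\pm(q+1)$, once each, and $\pm\sqrt q$, each $N/2-1$ times. Such planes exist for all prime powers $q$. We count the hexagon as the case $q=1$.

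**Proposition 2.** *Every bipartite network has an AR decomposition with $h=1/2$. The incidence graph of a plane of order $q$ has AR decompositions with every R-fraction in $[\varepsilon_q,1-\varepsilon_q]$, where*
$$\varepsilon_q=\frac1{2(q+1)(1+\sqrt q)}.$$

The reason is that the spectrum can slide by up to $\sqrt q$ without changing the nuclear norm. After sliding all the way down, only one positive eigenvalue remains.

A single edge can slide until no positive eigenvalue remains, which gives $h=1$. Weighted networks can imitate this even when their decomposition is unique.

**Proposition 3.** *There are six-node networks with positive edge weights and unique AR decompositions whose R-fractions are arbitrarily close to $1$.*

We therefore call a network *admissible* if it is unweighted, has at least one edge, and has no component consisting of a single edge. Every connected unweighted network with at least three nodes is admissible.

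## 5 Extremal Networks

### 5.1 Networks of a Given Size

Our main result says that the planes are asymptotically the most heterophilic admissible networks, and that insisting on uniqueness does not change the answer.

**Proposition 4.**

1. *There is an absolute constant $C$ such that every AR decomposition of an admissible network on $n$ nodes satisfies*
$$1-h\ \ge\ \big(2^{-1/4}-Cn^{-1/12}\big)\,n^{-3/4}.$$
2. *For every large $n$, some admissible network on $n$ nodes has a unique AR decomposition with $1-h=(2^{-1/4}+o(1))n^{-3/4}$. For infinitely many $n$ it can be taken connected.*
3. *In any sequence of admissible networks attaining this asymptotic value, all but $o(n)$ nodes have degree $(1+o(1))\sqrt{n/2}$.*

The constant comes from two sources of attraction. Density is one, since the all-ones vector forces roughly $2m\le n\alpha$. The other is local. A double star, meaning an edge together with its neighbors, needs some attraction even after its nodes have used up the self-edges allowed by Proposition 1. In the relevant range, summing over edges forces roughly $m\le\alpha^3$. The two constraints meet at the degree of a projective plane on $n$ nodes.

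### 5.2 Networks of Bounded Degree

When degrees are bounded, the R-fraction stays away from $1$ however large the network is.

**Proposition 5.**

1. *Every AR decomposition of an admissible network with degrees at most $\Delta$ satisfies*
$$1-h\ \ge\ \frac1{2(\Delta+\sqrt\Delta)(\sqrt\Delta+35)}.$$
*This is sharp up to a factor $1+o(1)$ as $\Delta\to\infty$.*
2. *Every AR decomposition of an unweighted $d$-regular network with $d\ge2$ satisfies*
$$1-h\ \ge\ \frac1{2d(1+\sqrt{d-1})}.$$
*Some decomposition attains equality if and only if the network is a disjoint union of incidence graphs of planes of order $d-1$.*

### 5.3 The Influence of One Node

The ambiguity in Proposition 2 might look like a matter of breaking ties. The next result shows that no tie-breaking rule makes the score stable.

**Proposition 6.** *Let $q$ be a sufficiently large square of a prime power. Add one node to the incidence graph of the plane over $\mathbb F_q$, so that $n=N+1$.*

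1. *If the new node is linked to all others, the AR decomposition is unique and $h=(2^{1/4}+o(1))n^{-3/4}$.*
2. *If it is linked to a suitable set of $2(q^{3/2}+1)$ nodes, the AR decomposition is unique and $1-h=(2^{-1/4}+o(1))n^{-3/4}$.*

The set in part 2 consists of the points and tangent lines of a Hermitian curve. Its indicator is orthogonal to the $\sqrt q$-eigenspace. The new node therefore leaves that eigenspace intact while tipping the balance toward sliding it down to zero.

## 6 Conclusion

We have found the asymptotic maximum of the R-fraction over admissible networks, in terms of both size and degree. We have also seen that for the exact decomposition a score near $0$ or $1$ can be the work of a single node.

Two exact questions remain open. We do not know whether the bound for $d$-regular networks holds for all admissible networks with degrees at most $d$. We also do not know whether a plane is exactly extremal among admissible networks with its number of nodes.

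## 7 Appendix to "The Maximum Attract-Repel Heterophily of Unweighted Networks"

### 7.1 Double Stars

The two lemmas here use only (1). By (1), every $T\succeq0$ satisfies
$$\operatorname{tr}(HT)\le\operatorname{tr}(\hat MT)\le\operatorname{tr}(AA'T)\le\alpha\|T\|.\tag{2}$$
In particular $H\preceq\alpha I$.

**Lemma 1.** *Let $U$ be a set of nodes of an unweighted network, with $\zeta_v\le\tau$ on $U$. Let $k_v$ be the number of neighbors of $v$ outside $U$. Every AR decomposition satisfies*
$$\sum_{v\in U}(d_v-\zeta_v)-3\sum_{v\in U}k_v\zeta_v\ \le\ 2\alpha(\alpha+2\tau)^2.$$

**Proof of Lemma 1.** For each edge $vw$ inside $U$, define a vector $u=u_{vw}$ supported on $U$ by
$$u(v)=u(w)=1,\qquad u(j)=\max\{M_{vj}/\zeta_v,\ M_{wj}/\zeta_w\}\quad\text{for }j\in U\setminus\{v,w\}.$$
Let $T=\sum u_{vw}u_{vw}'$. We bound both ends of (2).

Put $c(v,j)=2/\zeta_v-\zeta_j/d_v$. Edges that avoid $v$ and $w$ contribute nonnegatively to $u'Hu$. So, with $j$ ranging over $U\setminus\{v,w\}$,
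$$\begin{aligned}u'Hu&\ge2-\zeta_v-\zeta_w+\sum_j\big[2u(j)(M_{vj}+M_{wj})-\zeta_ju(j)^2\big]\\&\ge2-\zeta_v-\zeta_w+\sum_j\big[M_{vj}c(v,j)+M_{wj}c(w,j)\big].\end{aligned}$$
The second line uses $u(j)M_{vj}\ge M_{vj}/\zeta_v$, its analogue for $w$, and $u(j)^2\le M_{vj}/d_v+M_{wj}/d_w$.

Now sum over edges. For each ordered pair $(v,j)$ of adjacent nodes in $U$, the term $c(v,j)$ occurs $d_v-k_v-1$ times. Since $d_vc(v,j)=2\zeta_v-\zeta_j$,
$$\operatorname{tr}(HT)\ge\sum_{(v,j)}\big[1+\zeta_v-\zeta_j-c(v,j)-k_vc(v,j)\big].$$
The terms $\zeta_v-\zeta_j$ cancel. We have $c(v,j)\le1/\zeta_j$, because the difference is $\zeta_j(1/\zeta_j-1/\zeta_v)^2$. We also have $c(v,j)\le2/\zeta_v$. Hence
$$\operatorname{tr}(HT)\ge\sum_{(v,j)}\Big(1-\frac1{\zeta_j}\Big)-2\sum_{v\in U}k_v\zeta_v\ge\sum_{v\in U}(d_v-\zeta_v-k_v-2k_v\zeta_v).$$
As $k_v\le k_v\zeta_v$, this is at least the left side of the lemma.

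To bound $\|T\|$, let $F$ be the principal submatrix of $M+\operatorname{diag}(\zeta)=H+2\operatorname{diag}(\zeta)$ on $U$. It is symmetric and entrywise nonnegative, so its norm is its largest eigenvalue. Thus $\|F\|\le\alpha+2\tau$. Entrywise on $U$,
$$0\le u_{vw}\le Fe_v/\zeta_v+Fe_w/\zeta_w.$$
Given $x\in\mathbb R^U$, let $y=F|x|$, with the absolute value taken entrywise. Then $(u_{vw}'x)^2\le2(y_v^2/d_v+y_w^2/d_w)$. Summing gives $x'Tx\le2\|y\|^2$, so $\|T\|\le2(\alpha+2\tau)^2$. ∎

**Lemma 2.** *Let $\lambda=\|M\|$. Every AR decomposition of an admissible network satisfies*
$$\lambda\le8\alpha,\qquad(1-2^{-1/2})\,m\le2m-\sum_v\zeta_v\le n\alpha,\qquad m\le2000\,\alpha^3.$$

**Proof of Lemma 2.** Let $\phi\ge0$ be a unit eigenvector of $M$ for $\lambda$. On an edge $vw$ we have $\phi_w\le\lambda\phi_v$ and $\phi_v\le\lambda\phi_w$. So $(\lambda\phi_v-\phi_w)(\lambda\phi_w-\phi_v)\ge0$, that is,
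$$\phi_v^2+\phi_w^2\le(\lambda+1/\lambda)\phi_v\phi_w.$$
Summing over edges gives $\sum_vd_v\phi_v^2\le(\lambda^2+1)/2$. Admissibility gives $\lambda\ge\max_v\zeta_v\ge\sqrt2$, so this is at most $3\lambda^2/4$. By Cauchy–Schwarz,
$$\alpha\ge\phi'H\phi=\lambda-\sum_v\zeta_v\phi_v^2\ge(1-\sqrt3/2)\lambda\ge\lambda/8.$$

Next, $2m-\sum_v\zeta_v=\mathbf 1'H\mathbf 1\le n\alpha$. This quantity also equals the sum over edges of $2-1/\zeta_v-1/\zeta_w$. Each term is at least $1-2^{-1/2}$, because every edge has an end of degree at least $2$.

Finally, Lemma 1 with all nodes and $\tau=8\alpha$ gives $(1-2^{-1/2})m\le578\alpha^3$. ∎

### 7.2 Proofs of Main Text Results

**Proof of Proposition 1.** We first recall the link with completions. If $\hat M=AA'-RR'$ and $\Pi$ projects onto the positive eigenspaces of $\hat M$, then
$$\|\hat M\|_*=\operatorname{tr}\big((2\Pi-I)\hat M\big)=\|A\|_F^2+\|R\|_F^2-2\|(I-\Pi)A\|_F^2-2\|\Pi R\|_F^2.$$
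So the cost of $(A,R)$ is at least $\|\hat M\|_*$, with equality exactly when $AA'$ and $RR'$ are the positive and negative parts of $\hat M$.

*Part 1.* On symmetric matrices, the subgradients of the nuclear norm at $\hat M$ are the $Y$ with $\|Y\|\le1$ and $\operatorname{tr}(Y\hat M)=\|\hat M\|_*$. Given $\|Y\|\le1$, the trace condition says that $Y$ acts by the sign of the eigenvalue on each eigenspace with nonzero eigenvalue. A completion is optimal exactly when some subgradient is orthogonal to all diagonal matrices.

*Part 2.* Since $Y$ has zero diagonal, $\operatorname{tr}(Y\hat M)$ is the same for all completions. So $Y$ certifies every optimal completion, and each satisfies $Y^2\hat M=Y\hat MY=\hat M$. The difference $E$ of two of them is diagonal and satisfies $Y^2E=YEY=E$. If $E_{vv}\ne0$, then $Y^2e_v=e_v$ and so $\|Ye_v\|=1$. Thus $E$ is supported on at most one node $v$. But then $E_{vv}=Y_{vv}^2E_{vv}=0$.

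*Part 3.* We have $AA'+RR'=Y\hat M$. Its $(v,v)$ entry is $\sum_{j\sim v}Y_{vj}\le\sqrt{d_v}\,\|Ye_v\|\le\zeta_v$. ∎

**Proof of Proposition 2.** Let $\Sigma$ be diagonal, with $+1$ on one side of the bipartition and $-1$ on the other. Then $\Sigma M\Sigma=-M$. So the matrix sign $Y=\operatorname{sign}(M)$, with $\operatorname{sign}(0)=0$, satisfies $\Sigma Y\Sigma=-Y$ and has zero diagonal. It certifies $M$, which has trace zero and hence $h=1/2$.

For a plane put $\theta=\sqrt q$. The same $Y$ certifies $M+tI$ for all $|t|\le\theta$. All these completions have
$$S=2(q+1)(1+\theta^3)=2(q+1)(1+\theta)(q+1-\theta).$$
At $t=-\theta$ we have $\alpha=q+1-\theta$, and at $t=\theta$ we have $\rho=q+1-\theta$. The R-fraction is continuous in $t$. ∎

**Proof of Proposition 3.** Let $0<s<1/2$ and $c=\sqrt{1-s^2}$. Define the unit vectors
$$\psi=\Big(\frac c{\sqrt2},-\frac c{\sqrt2},\frac s2,-\frac s2,\frac s2,-\frac s2\Big)',\qquad\chi=\frac1{\sqrt{12}}(2,2,-1,-1,-1,-1)'.$$
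The off-diagonal entries of $\hat M=s\mathbf 1\mathbf 1'-\psi\psi'$ are positive, and we take them as the edge weights. Let $Q$ project onto the span of $e_3-e_5$ and $e_4-e_6$. The vectors $\mathbf 1,\psi,\chi$ and the range of $Q$ are mutually orthogonal. The matrix
$$Y=I-2\psi\psi'-3s^2\chi\chi'-(2-\tfrac32s^2)\,Q$$
has zero diagonal and norm $1$, fixes $\mathbf 1$ and negates $\psi$. So it is a certificate. The vector $\chi$ has no zero entry and its eigenvalue $1-3s^2$ lies in $(-1,1)$, so $\|Ye_v\|<1$ for all $v$. The decomposition is therefore unique, and $h=1/(1+6s)\to1$ as $s\to0$. ∎

**Proof of Proposition 4.** *Part 1.* We may assume that $n$ is large and that $S\ge n^{3/4}\alpha$, since otherwise the claim is immediate. Then (1) gives $\sqrt n\,\alpha^2\le2m$. Lemma 2 gives $m=O(\alpha^3)$ and $m=O(n\alpha)$. Together these force $\alpha=\Theta(\sqrt n)$. It follows that
$$\lambda=O(n^{1/2}),\quad m=O(n^{3/2}),\quad\sum_v\zeta_v=O(n^{5/4}),\quad\sum_vd_v^2=\|M\mathbf 1\|^2=O(n^2).$$

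Take $\tau=n^{5/12}$ and $U=\{v:\zeta_v\le\tau\}$, and let $W$ be the remaining nodes. The bound on $\sum d_v^2$ gives $|W|=O(n^{1/3})$ and $\sum_{v\in W}d_v=O(n^{7/6})$. Moreover
$$\sum_{v\in U}k_v\zeta_v\le\mathbf 1_W'M\zeta\le\lambda\sqrt{2m|W|}=O(n^{17/12}).$$
Lemma 1 now gives $2m\le2\alpha(\alpha+2\tau)^2+O(n^{17/12})$, and Lemma 2 gives $2m\le n\alpha+O(n^{5/4})$. So
$$2m\le2\alpha^3\big(1+O(n^{-1/12})\big)\qquad\text{and}\qquad2m\le n\alpha\big(1+O(n^{-1/4})\big).\tag{3}$$
The geometric mean of these bounds is $2m\le\sqrt{2n}\,\alpha^2(1+O(n^{-1/12}))$. By (1),
$$S\le\sum_v\zeta_v\le\sqrt{2mn}\le2^{1/4}n^{3/4}\alpha\big(1+O(n^{-1/12})\big).\tag{4}$$
This is the claim, since $1-h=\alpha/S$.

*Part 2.* We use the connected network of Proposition 6(2), whose proof below does not depend on this one. Take $q$ to be the largest square of a prime with $2(q^2+q+1)+1\le n$. By the prime number theorem the network has $(1-o(1))n$ nodes. Add isolated nodes to reach $n$, and extend the completion and its certificate by zeros. This preserves $h$ and the condition in Proposition 1(2).

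*Part 3.* Along such a sequence $S\ge n^{3/4}\alpha$ eventually, and every inequality in (4) is asymptotically tight. Hence so are both bounds in (3). Thus $2\alpha^3\sim n\alpha\sim2m$, and the average degree $\bar d$ is asymptotic to $\sqrt{n/2}$. Also
$$\sum_v\big(\zeta_v-\sqrt{\bar d}\big)^2=4m-2\sqrt{\bar d}\sum_v\zeta_v=o(n\bar d).$$
Markov's inequality finishes the proof. ∎

**Proof of Proposition 5.** *Part 1.* Isolated nodes have zero vectors by Proposition 1, so we discard them. We use one test vector $u_v$ for each node and one test vector $u_{vw}$ for each edge, with centers $\{v\}$ and $\{v,w\}$ respectively. Each equals $1$ on its centers, $1/\zeta_j$ on every other node $j$ adjacent to a center, and $0$ elsewhere.

Put $\delta_v=\sum_{j\sim v}(1/\zeta_j-1/\zeta_v)$ and $g_{vw}=2-1/\zeta_v-1/\zeta_w$. Drop the edges that avoid the centers. A non-center $j$ adjacent to $i\in\{1,2\}$ centers then contributes $(2i-1)/\zeta_j\ge i/\zeta_j$ to the quadratic form of $H$. Hence
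$$u_v'Hu_v\ge\delta_v,\qquad u_{vw}'Hu_{vw}\ge\delta_v+\delta_w+g_{vw}.$$

For an edge $vw$ let $a\ge b$ be the two numbers $\zeta_v,\zeta_w$, and set $c_{vw}=(a+17)/a^2$. The function $(x+17)/x^2$ is decreasing, so $c_v=\zeta_v+17-\sum_{w\sim v}c_{vw}$ is nonnegative. Let
$$T=\sum_vc_vu_vu_v'+\sum_{vw}c_{vw}u_{vw}u_{vw}'.$$
The test vectors with $v$ as a center have total weight $\zeta_v+17$. We have $\sum_v(\zeta_v+17)\delta_v=\sum_{vw}(a-b)^2/(ab)$ and $\sum_v\zeta_v=\sum_{vw}(1/a+1/b)$. Therefore
$$\operatorname{tr}(HT)-\sum_v\zeta_v\ \ge\ \sum_{vw}\left[\frac{(a-b)^2-(a-b)-1}{ab}+\frac{17g_{vw}-1}{a^2}\right].$$
Admissibility gives $g_{vw}\ge1-2^{-1/2}$, so $17g_{vw}-1>15/4$. If $a-b\ge2$, the first fraction is positive. Otherwise $a\le3b$, and it is at least $-5/(4ab)\ge-15/(4a^2)$. Thus $\operatorname{tr}(HT)\ge\sum_v\zeta_v\ge S$.

Every test vector has $u'\zeta\le2(\Delta+\sqrt\Delta)$. The weighted sum of their $j$-th entries is at most
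$$\zeta_j+17+\frac{d_j(\sqrt\Delta+17)}{\zeta_j}\le(\sqrt\Delta+35)\,\zeta_j.$$
So $T\zeta\le2(\Delta+\sqrt\Delta)(\sqrt\Delta+35)\,\zeta$ entrywise. Since $T$ is symmetric and nonnegative and $\zeta$ is positive, this factor bounds $\|T\|$. Now apply (2). Sharpness follows from Proposition 2, with $q$ the largest prime below $\Delta$.

*Part 2.* Put $\theta=\sqrt{d-1}$ and $p=d+\theta$. Theorem 1 of van Dam et al. (2014) states that a $d$-regular graph with $d\geq 2$ has
$$\frac{\|M\|_*}n\le\frac{d+(d^2-d)\theta}{d^2-d+1}=\frac{d(\theta+1)}p.\tag{5}$$
It also states that equality holds exactly for disjoint unions of incidence graphs of planes of order $d-1$, with triangles allowed as well when $d=2$.

Let $T=(M+\theta I)^2(M+dI)/d$, so that $0\preceq T\preceq2p^2I$. Put $t_v=(M^3)_{vv}/d\ge0$. Counting closed walks gives $(M^2)_{vv}=d$ and $(M^4)_{vv}\ge d(2d-1)$. Expanding $T$,
$$T_{vv}=t_v+2p-1,\qquad(MT)_{vv}\ge(d+2\theta)t_v+(\theta+1)(2\theta^2+\theta+1).$$
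Using (2) and $\operatorname{tr}\hat M=2\alpha-S$,
$$2p^2\alpha\ge n(\theta+1)(2\theta^2+\theta+1)+(2p-1)(2\alpha-S)+\sum_v(d+2\theta+\hat M_{vv})\,t_v.$$
The coefficients of the $t_v$ are positive because $\hat M_{vv}\ge-\sqrt d$. From $S\le\|M\|_*$ and (5) we get $n(\theta+1)\ge pS/d$. Therefore
$$2(p-1)^2\alpha\ge\Big[\frac{p(2\theta^2+\theta+1)}d-(2p-1)\Big]S=\frac{\theta^2(\theta+1)}d\,S.$$
Since $p-1=\theta(\theta+1)$, this is the bound.

Equality requires equality in (5) and $t_v=0$ for all $v$, which rules out triangles. Conversely, disjoint unions of incidence graphs of planes attain equality, by applying Proposition 2 to each component and taking the direct sum of the certificates. ∎

**Proof of Proposition 6.** Let $B$ be the adjacency matrix of the incidence graph, let $\theta=\sqrt q$, and let $\Sigma$ be as in the proof of Proposition 2. Label the new node $0$, and extend vectors and matrices on the old nodes by zeros. Let $f$ equal $N^{-1/2}$ on every old node.

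Write $E_\pm$ for the $\pm\theta$-eigenspaces of $B$ and $P_\pm$ for the projections onto them. We have $\Sigma P_+\Sigma=P_-$. On the old nodes, $P_++P_-=I-ff'-\Sigma ff'\Sigma$. So both projections have diagonal entry $1/2-1/N$ at every old node.

*Part 1.* Put $p=q+1+\theta$ and consider
$$\hat M=\begin{pmatrix}B+\theta I&\mathbf 1\\\mathbf 1'&p\end{pmatrix}.$$
Its eigenvalues are $p\pm\sqrt N$ on $f\pm e_0$, $\theta-q-1$ on $\Sigma f$, $2\theta$ on $E_+$, and $0$ on $E_-$. For large $q$ we have $\sqrt N>p$. Then
$$Y=fe_0'+e_0f'-\Sigma ff'\Sigma+P_+-\frac{N-4}{N-2}P_-$$
has zero diagonal and is a certificate. For each old node $v$, the vector $e_v$ has a nonzero component in $E_-$, so $\|Ye_v\|<1$. The decomposition is therefore unique.

We have $\rho=\sqrt N-2\theta$ and $\alpha-\rho=N\theta+p$. Since $n\sim N\sim2\theta^4$, this gives $h\sim2^{1/4}n^{-3/4}$.

*Part 2.* We use the following standard facts (Barwick and Ebert, 2008). A nondegenerate Hermitian curve in the plane over $\mathbb F_{\theta^2}$ has $\theta^3+1$ points. Every line meets it in $1$ or $\theta+1$ points, and is called a tangent in the first case. Each point of the curve lies on one tangent, and each other point lies on $\theta+1$ tangents.

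Link the new node to the points of the curve and to its tangents. Let $w$ be the indicator of this set, which contains a fraction $\mu=2(\theta^3+1)/N\sim1/\theta$ of the old nodes. The facts above say that $Bw=(\theta+1)\mathbf 1-\theta w$. Projecting this identity onto $f^\perp$ shows that
$$w=\beta_1f+\beta_2y,\qquad\beta_1=\mu\sqrt N\sim\sqrt2\,\theta,\qquad\beta_2=\sqrt{N\mu(1-\mu)}\sim\sqrt2\,\theta^{3/2},$$
for a unit vector $y\in E_-$. At each old node, the identity $w_v^2=w_v$ rearranges to
$$f_vy_v=\gamma\,(y_v^2-1/N),\qquad\gamma=\frac{\beta_2}{(1-2\mu)\sqrt N}\sim\theta^{-1/2}.\tag{6}$$

We first build the completion. Let $\ell=q+1-\theta$. For $\nu>2\theta$ put $s_1=\beta_1/(\ell+\nu)$ and $s_2=\beta_2/(\nu-2\theta)$. As $\nu$ grows, $s_1^2+s_2^2$ decreases from $\infty$ to $0$, and we fix $\nu$ so that it equals $1$. Since $s_1\le\beta_1/\ell\to0$, we get in turn $s_2\to1$, $\nu\sim\sqrt2\,\theta^{3/2}$ and $s_1\sim\sqrt2/\theta$. Set
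$$x=\beta_1s_1+\beta_2s_2-\nu=\beta_1s_1-2\theta-\beta_2s_1^2/s_2=O(\theta),\qquad\hat M=\begin{pmatrix}B-\theta I&w\\w'&x\end{pmatrix}.$$
This matrix is zero on $E_+$ and has negative eigenvalues on $\Sigma f$ and on $E_-\cap y^\perp$. On the remaining space, with basis $f,y,e_0$, it acts as
$$L=\begin{pmatrix}\ell&0&\beta_1\\0&-2\theta&\beta_2\\\beta_1&\beta_2&x\end{pmatrix}.$$
The Schur complement $x-\beta_1^2/\ell+\beta_2^2/(2\theta)\sim\theta^2$ is positive, so $L$ has two positive eigenvalues and one negative eigenvalue. Direct multiplication shows that the negative one is $-\nu$, with unit eigenvector $\psi=(s_1f+s_2y-e_0)/\sqrt2$. Thus $\hat M$ has kernel $E_+$, and the projection onto its negative eigenspaces is
$$\Pi=P_--yy'+\Sigma ff'\Sigma+\psi\psi'.$$

Next we build the certificate. The diagonal of $I-2\Pi$ is zero at the new node. At an old node, (6) shows that it equals
$$2y_v^2-(s_1f_v+s_2y_v)^2=(1-\eta)\,y_v^2+\frac\eta N,\qquad\eta=2s_1s_2\gamma-s_1^2\sim2\sqrt2\,\theta^{-3/2}.$$
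So $0<\eta<1$ for large $q$. The matrix
$$K=(1-\eta)\,\Sigma yy'\Sigma+\frac{2\eta}{N-2}P_+$$
has the same diagonal as $I-2\Pi$. Because $\Sigma y\in E_+$, it vanishes on the orthogonal complement of $E_+$. On $E_+$ it is positive definite with trace $1$.

Hence $Y=I-2\Pi-K$ is a certificate whose eigenvalues on $E_+$ lie in $(0,1)$. For each old node $v$, the vector $e_v$ has a nonzero component in $E_+$, so $\|Ye_v\|<1$. By Proposition 1 the decomposition is unique.

Finally, $\alpha=\operatorname{tr}L+\nu\sim\theta^2$ and $\rho-\alpha=N\theta-x\sim2\theta^5$. Therefore $1-h\sim1/(2\theta^3)\sim2^{-1/4}n^{-3/4}$. ∎
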